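\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\m}{\mathcal}
\newcommand{\assume}[1]{\medskip\noindent\textbf{Assumption #1}}

\title{Latent Dimension Selection in Transformation Based Models:\\
A Two-Thirds Law for Periodic Transfer Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process latent variable models describe data as a noisy non-linear image of a few latent variables, and their marginal likelihood is widely used to decide how many. We show that this can fail in a correctly specified model, and we determine what is selected instead. We consider uniform latent variables, Gaussian noise of fixed variance, a rescaled squared exponential prior, and candidate dimensions up to $K$. Let the true transfer function be periodic, as smooth as the paths of the prior, and of rank $d$, where $2\le d\le K$ and $d$ is smaller than the data dimension $p$. A noisy torus is an example. Under the usual hyperpriors for the rescaling, the posterior concentrates on the dimension $\lfloor 2d/3\rfloor$, or on this integer and the next when $d\equiv1\pmod 3$. Automatic relevance determination obeys the same law, whether its length scales are integrated out or optimized. We also give a repair. If the hyperprior in dimension $k$ has tail $\exp(-a^{\tau_k})$ with $\tau_k>k(k+2)$, the posterior is consistent for every transfer function of this smoothness and rank, periodic or not. These results hold when the noise variance is known, and also when it is unknown and $p\ge 3K+2$. For known variance we find the exact growth exponent of each log marginal likelihood under periodic truths, and show that $k(k+2)$ cannot be lowered.
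\end{abstract}

\section{Introduction}

A transformation-based model explains observations $Y_1,\dots,Y_n\in\R^p$ through unobserved variables of lower dimension,
\begin{equation}\label{eq:base}
Y_i=\mu(\eta_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2I_p),\qquad \eta_i\sim U([0,1]^k).
\end{equation}
With a Gaussian process (GP) prior on the transfer function $\mu$, this is a multivariate form of the non-linear latent variable model (NL-LVM) of \citet{kundu}, and a version of the GP latent variable model of \citet{lawrence}. One of the main attractions of a Bayesian treatment is that the data can choose the latent dimension $k$. This is done by comparing marginal likelihoods, or by giving each latent coordinate its own length scale and discarding the coordinates that turn out to be irrelevant \citep{titsias}.

The frequentist theory of these models has concentrated on the density of $Y_i$. \citet{plummer}, continuing \citet{pati} and \citet{zhou}, study prior support and adaptive contraction rates for scalar data under a randomly rescaled GP prior, and they use the same construction as a variational family. \citet{kwon} show that a neural transfer function of a single latent variable estimates smooth densities in any dimension at nearly the minimax rate. Their result points to a difficulty. A low-dimensional latent space can be folded to imitate a higher-dimensional one \citep[see also][]{bailey}, so a model with too few latent variables cannot be rejected for lack of fit. Does the prior penalize folding enough for the posterior to find the true dimension?

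We know of no earlier answer. \citet{drton} study the asymptotics of model selection for probabilistic principal components, where the transfer function is linear and cannot fold. \citet{jiang} prove that rescaled GP priors select variables consistently in regression, where the inputs are observed. The closest negative result is that of \citet{miller}, who show that Dirichlet and Pitman--Yor mixtures do not recover a finite number of components. There the prior puts no mass on finite mixtures. Here the true dimension has positive prior probability, and the posterior settles on a smaller model that does not contain the true density.

\medskip
\noindent{\em Summary of contributions.}
We use the squared exponential kernel, candidate dimensions $k\le K$, and true transfer functions of rank $d\le K$, $d<p$, that are as smooth as the paths of the prior. The noise level is either known, or unknown with $p\ge3K+2$.
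\begin{enumerate}
\item For a periodic truth and known $\sigma$, the likelihood ratio of model $k$ to the true density is $\exp\{-(\log n)^{\gamma_k+o_p(1)}\}$, with $\gamma_k$ explicit (Theorem \ref{thm:evidence}).
\item For a periodic truth with $d\ge2$ and the usual hyperpriors, including that of \citet{plummer}, the selected dimension is $2d/3$ up to rounding (Theorem \ref{thm:law}). The same holds for automatic relevance determination (Theorem \ref{thm:ard}).
\item Hyperpriors with tail index $\tau_k>k(k+2)$ give consistency, without periodicity. For known $\sigma$ this threshold is sharp (Theorem \ref{thm:repair}).
\end{enumerate}

Several tools are borrowed. Moment matching for normal mixtures is used as in \citet{ghosal}, and the exclusion of a set from the posterior through its prior mass as in \citet{castillo}. The link between the rank of a moment matrix and the dimension of an algebraic support appears in \citet{pauwels}. Small ball probabilities of the squared exponential process at a fixed scale are due to \citet{aurzada} and \citet{kuhn}. The fraction $2/3$ comes from comparing how the rank and the small ball probability depend on the rescaling.

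Notation is collected in \S\ref{ssec:notation}. In \S\ref{sec:model} we describe the model and the folding construction. The posterior of the dimension is treated in \S\ref{sec:post}, and automatic relevance determination in \S\ref{sec:ard}. Complete proofs are in the appendices.

\subsection{Notation}\label{ssec:notation}
Throughout, $L=\log n$. We write $\lambda$ for Lebesgue measure, $\phi_\sigma$ for the $N(0,\sigma^2I_p)$ density, $I_E$ for the indicator of $E$, and $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the $L_2$ and supremum norms of functions. For a polynomial $P$, the sum of the absolute values of its coefficients is $\|P\|$, so that $\|PQ\|\le\|P\|\|Q\|$. For vectors, $a\eta=(a_j\eta_j)_j$ and $x_{1:d}=(x_1,\dots,x_d)$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

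\section{A transformation-based model of unknown dimension}\label{sec:model}

\subsection{The NL-LVM model}
For $\mu:[0,1]^q\to\R^p$, let $\nu_\mu$ be the law of $\mu(\eta)$ with $\eta$ uniform. An observation has density
\[
f_{\mu,\sigma}(y)=\int_{[0,1]^q}\phi_\sigma(y-\mu(\eta))\,d\eta=\phi_\sigma*\nu_\mu(y).
\]
Let $W=(W_1,\dots,W_p)$ consist of independent centered GPs on $\R^q$ with covariance $e^{-|s-s'|^2}$. Given a rescaling $a\in(0,\infty)^q$, the prior transfer function is $W^a(\eta)=W(a\eta)$.

The data $Y^{(n)}$ are IID from $f_0=f_{\mu_0,\sigma_0}$, where $\sigma_0>0$ and $\mu_0:[0,1]^d\to\R^p$ are fixed. We write $\bbP_0$ and $\E_0$ for their law and expectation, and $\nu_0=\nu_{\mu_0}$. The marginal likelihood of $(a,\sigma)$, divided by the true likelihood, is
\[
Z_n(a,\sigma)=\E_W\prod_{i=1}^n\frac{f_{W^a,\sigma}(Y_i)}{f_0(Y_i)}.
\]

\subsection{Assumptions on the true transfer function}

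\assume{F1} The map $\mu_0$ extends to an entire function on $\mathbb C^d$ with
\[
|\mu_0(x+iy)|\le C(1+|x|)e^{C|y|^2},\qquad x,y\in\R^d .
\]
This is the smoothness of the prior. It holds for almost every path of a squared exponential GP, and for every element of its reproducing kernel Hilbert space (RKHS). Linear maps, the Swiss roll and trigonometric polynomials also satisfy it.

\assume{F2} We have $d<p$, and the Jacobian of $\mu_0$ has rank $d$ at some point of $(0,1)^d$.

\medskip
Under \textbf{F1} and \textbf{F2} the dimension $d$ is identifiable. A compactly supported law has no Gaussian convolution factor, so $f_{\mu,\sigma}=f_0$ with $\mu$ bounded forces $\sigma=\sigma_0$ and $\nu_\mu=\nu_0$. The support of $\nu_0$ has dimension $d$. Hence no smooth function of fewer than $d$ latent variables generates $f_0$.

\assume{F3} The extension of $\mu_0$ has period $1$ in each variable.

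\medskip
Examples are the usual angular parametrizations of a torus or a sphere in $\R^3$. Since only $\nu_0$ matters, polynomials in $\cos\pi\eta_1,\dots,\cos\pi\eta_d$ are covered too, after the substitution $\eta\mapsto2\eta$. These are dense in $C([0,1]^d;\R^p)$.

\subsection{Approximation property}
A periodic transfer function can be imitated very accurately by winding a smaller latent space around its domain.

\begin{proposition}\label{prop:fold}
Assume \textbf{F1} and \textbf{F3}, and let $1\le k<d$. For each $J\ge2$ there is an integer $d\times k$ matrix $B$, with entries bounded by $CJ^{(d-k)/k}$, such that $h(\eta)=\mu_0(B\eta)$ satisfies
\[
\|f_{h,\sigma_0}-f_0\|_\infty\le Ce^{-2\pi J}.
\]
\end{proposition}

For $k=1$ this is the familiar idea of cubature along a Lissajous curve \citep{bos}. For general $k$ we use the classical example showing that the exponent in Siegel's lemma is sharp \citep{schmidt}. The proof is in \S\ref{pf:fold}.

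\section{Posterior inference for the latent dimension}\label{sec:post}

Fix $K\ge d$. We say that a positive random variable $A$ has \emph{tail index} $\tau\in[0,\infty)$ if $-\log\Pi(A\ge a)$ and $-\log\Pi(a\le A\le2a)$ both equal $a^{\tau+o(1)}$ as $a\to\infty$.

\assume{P1} Each $k\in\{1,\dots,K\}$ has positive prior probability. Given $k$, the transfer function is $\mu(\eta)=W(A\eta)$ on $[0,1]^k$, where the scalar $A$ is independent of $W$ and has tail index $\tau_k$.

\medskip
The hyperprior of \citet{plummer} has index $1$, that of \citet{vdv} has index $k$, and log-normal and half-Cauchy hyperpriors have index $0$. All of them satisfy $\tau_k\le k$.

\assume{P2} Either (a) $\sigma=\sigma_0$ is known, or (b) $p\ge3K+2$ and $\sigma$ has an independent prior whose density is bounded away from zero near $\sigma_0$.

\medskip
Case (b) includes inverse-gamma priors on $\sigma$ or $\sigma^2$. Let $Z_{n,k}$ be the prior average of $Z_n$ in model $k$, so that $\Pi(k\mid Y^{(n)})\propto\Pi(k)Z_{n,k}$.

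\subsection{Bounds on the marginal likelihood}
Define
\begin{equation}\label{eq:exponents}
\beta_k=1+\max\Big\{k,\ d-\frac k2\Big\},\qquad
\gamma_k=\max\Big\{\beta_k,\ \tau_k\frac{d-k}{k}\Big\}.
\end{equation}

\begin{theorem}\label{thm:evidence}
Under \textbf{F1}--\textbf{F3}, \textbf{P1} and \textbf{P2}(a), for every $k\in\{1,\dots,K\}$,
\[
Z_{n,k}=\exp\big\{-(\log n)^{\gamma_k+o_p(1)}\big\}.
\]
The upper bound on $Z_{n,k}$ does not require \textbf{F3}.
\end{theorem}

Here is the idea, ignoring powers of $\log L$. A sample of size $n$ determines the moments of $\nu_\mu$ up to degree $L$. Matching them forces a fixed fraction of the image of $\mu$ to lie exponentially close to the true surface. At accuracy $e^{-L}$, a GP with rescaling $a\ge1$ has $\max(L,a\sqrt L)$ degrees of freedom per latent coordinate, and fixing one degree of freedom costs $L$ in log prior probability. The total cost is
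\[
L\max(L,a\sqrt L)^k .
\]
On the other hand, the moment matrix of $\nu_\mu$ has numerical rank at most $(aL)^k$, while that of $\nu_0$ has numerical rank at least $L^d$. Therefore $a^k\ge L^{d-k}$, and Proposition \ref{prop:fold} attains this bound. Substitution gives $\beta_k$, and the other term in $\gamma_k$ is the cost of such a rescaling under the hyperprior. Note that a rescaling of $\sqrt L$ leaves the exponent of the small ball cost unchanged, and lets each latent coordinate supply rank $L^{3/2}$. Two latent coordinates then do the work of three.

The next two propositions make this precise. They allow $q$ latent coordinates with unequal rescalings, which we need in \S\ref{sec:ard}.

\begin{proposition}\label{prop:lower}
Assume \textbf{F1} and let $1\le k\le q$. If $k<d$, assume also \textbf{F3}. Put $b=C_1L^{(d-k)_+/k}$, where $C_1$ is any sufficiently large constant. With $\bbP_0$-probability tending to one,
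\[
Z_n(a,\sigma)\ge\exp(-CL^{\beta_k})
\]
simultaneously for all $(a,\sigma)$ with $a_1,\dots,a_k\in[b,2b]$, $a_{k+1},\dots,a_q\le n^{-6}$ and $|\sigma-\sigma_0|\le n^{-4}$.
\end{proposition}

A model with $\sigma<\sigma_0$ can spread $\nu_\mu$ around the true surface and so avoid part of the small ball cost. It then has more moments to match. In the next statement, $u$ measures the extent of this spreading.

\begin{proposition}\label{prop:upper}
Assume \textbf{F1} and \textbf{F2}, and fix $q\ge1$, $t>0$ and $\Lambda\ge2$. There are events $\m E_n$ with $\bbP_0(\m E_n)\to1$, sets $\m G_n$ of pairs $(a,\sigma)$, and numbers $u=u_n(\sigma)\in[0,1]$ with $u_n(\sigma_0)\to0$, such that for large $n$, uniformly in $(a,\sigma)$,
\begin{equation}\label{eq:upper}
\E_0[Z_n(a,\sigma)I_{\m E_n}]\le e^{-L^\Lambda}+C\,I_{\m G_n}(a,\sigma)\exp\{-L^{e_k(u)-o(1)}\}.
\end{equation}
Here $k=\#\{j:a_j\ge t\}$ and
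\[
e_k(u)=\max\Big\{(k+1)(1-u),\ d+1-\frac k2+u\Big(p-d-q-1+\frac k2\Big)\Big\}.
\]
If $a_1=\dots=a_q$, then \eqref{eq:upper} also holds with $k=q$, and on $\m G_n$
\begin{equation}\label{eq:scale}
(a_1\vee1)^q\ge L^{d-q+u(p-d)-o(1)}.
\end{equation}
\end{proposition}

The propositions are proved in \S\ref{pf:lower} and \S\ref{pf:upper}, and the theorem in \S\ref{pf:evidence}.

\subsection{The two-thirds law}
For $d\ge2$, the integers that minimize $\beta_k$ form the set
\[
\m K_d=\big\{\lfloor 2d/3\rfloor,\ \lfloor(2d+1)/3\rfloor\big\},
\]
which has one element unless $d\equiv1\pmod3$. Write $\beta_*$ for the minimum. The first values are
\[
\begin{array}{c|cccccccc}
d&2&3&4&5&6&7&8&9\\\hline
\m K_d&1&2&2,3&3&4&4,5&5&6\\
\beta_*&5/2&3&4&9/2&5&6&13/2&7
\end{array}
\]

\begin{theorem}\label{thm:law}
Assume \textbf{F1}--\textbf{F3} with $d\ge2$, \textbf{P1} with $\tau_k\le k$ for all $k$, and \textbf{P2}. There is $c>0$ such that, with $\bbP_0$-probability tending to one,
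\[
\Pi(k\notin\m K_d\mid Y^{(n)})\le\exp\{-(\log n)^{\beta_*+c}\}.
\]
In particular, the posterior probability of the true dimension tends to zero faster than any power of $n$.
\end{theorem}

For known $\sigma$ this is a comparison of the exponents in Theorem \ref{thm:evidence}. For unknown $\sigma$ we check that no value of $u$ brings $e_k(u)$ down to $\beta_*$ when $k\notin\m K_d$. The details are in \S\ref{pf:law}.

\begin{remark}
The selected model folds more as the sample grows. Every $k\in\m K_d$ has $(d-k)/k\ge1/3$, so the same proof and \eqref{eq:scale} give $\Pi\{A>(\log n)^{1/4}\mid Y^{(n)}\}\to1$ in probability.
\end{remark}

Periodic maps have prior probability zero, so Theorem \ref{thm:law} does not conflict with Doob's consistency theorem. Among periodic maps, however, inconsistency is not confined to analytic ones. A category argument in the manner of \citet{freedman} gives the following.

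\begin{corollary}\label{cor:generic}
Take the prior of Theorem \ref{thm:law}, with $2\le d<p$, and let $0\le r\le\infty$. For all $\mu_0$ in a dense $G_\delta$ subset of $C^r(\R^d/\mathbb Z^d;\R^p)$,
\[
\limsup_{n\to\infty}\E_0\Pi(k\in\m K_d\mid Y^{(n)})=1 .
\]
\end{corollary}

\subsection{Restoring consistency}
Folding requires a large rescaling, so a hyperprior with a light tail can prevent it. The next theorem determines how light the tail must be.

\begin{theorem}\label{thm:repair}
Assume \textbf{P1}.
\begin{enumerate}
\item[(i)] Suppose that $\tau_k>k(k+2)$ for all $k\le K$ and that \textbf{P2} holds. For every $d\le K$ and every $\mu_0$ satisfying \textbf{F1} and \textbf{F2}, we have $\Pi(k=d\mid Y^{(n)})\to1$ in probability.
\item[(ii)] Suppose that $\tau_j<j(j+2)$ for some $j<K$ and that \textbf{P2}(a) holds. For every $\mu_0$ satisfying \textbf{F1}--\textbf{F3} with $d=j+1$, we have $\Pi(k=d\mid Y^{(n)})\to0$ in probability.
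\end{enumerate}
\end{theorem}

For example, with known $\sigma$ the one-dimensional model needs tail index at least $3$ if a torus is not to be mistaken for a curve. The adaptive rate theory for that model uses index $1$. The proof is in \S\ref{pf:repair}.

\section{Automatic relevance determination}\label{sec:ard}

In practice one often fits a single model with $K$ latent coordinates, each with its own rescaling, and counts the rescalings that are not small. For a fixed threshold $t>0$, let $k_t(a)=\#\{j:a_j\ge t\}$.

\assume{P3} The transfer function is $W^A$ on $[0,1]^K$, where $A_1,\dots,A_K$ are IID, independent of $W$, and have tail index at most $1$. Moreover $\Pi(A_1\le a)\ge ca^C$ for $0<a\le1$.

\begin{theorem}\label{thm:ard}
Assume \textbf{F1}--\textbf{F3} with $2\le d\le K$, and fix any $t>0$.
\begin{enumerate}
\item[(i)] Under \textbf{P2} and \textbf{P3}, there is $c>0$ such that, with probability tending to one,
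\[
\Pi\{k_t(A)\notin\m K_d\mid Y^{(n)}\}\le\exp\{-(\log n)^{\beta_*+c}\}.
\]
\item[(ii)] Let $(\hat a,\hat\sigma)$ maximize the marginal likelihood over $[0,n]^K\times\{\sigma_0\}$ or, if $p\ge3K+2$, over $[0,n]^K\times[1/n,n]$. Then $\bbP_0\{k_t(\hat a)\in\m K_d\}\to1$.
\end{enumerate}
\end{theorem}

Switching a coordinate off costs only $O(L)$ in log prior probability, so the comparison of exponents is unchanged. For (ii) we add a union bound over a fine grid of hyperparameters. The proof is in \S\ref{pf:ard}.

\begin{remark}
Accurate variational approximations inherit these conclusions. Any distribution $Q$ and event $E$ satisfy
\[
Q(E)\log\{1/\Pi(E\mid Y^{(n)})\}\le D\{Q\|\Pi(\cdot\mid Y^{(n)})\}+\log2 .
\]
In Theorems \ref{thm:law} and \ref{thm:ard}(i), $Q$ therefore concentrates on $\m K_d$ whenever its divergence from the posterior is $O_p(L^{\beta_*})$. This includes the $O_p(1)$ accuracy considered by \citet{plummer}. We do not claim that the factorized approximation of \citet{titsias} is this accurate.
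\end{remark}

\section{Conclusion}
The random rescaling that makes a squared exponential prior adaptive also makes it cheap to fold the latent space. For periodic truths as smooth as the prior paths, the marginal likelihood then discards a third of the latent dimensions. A sufficiently light tail for the rescaling prevents this.

Our bounds do not break the tie when $d\equiv1\pmod3$, or decide the boundary case $\tau_k=k(k+2)$. They do not cover unknown noise with $p<3K+2$, or Gaussian latent variables. We have also not determined which non-periodic truths are recovered under the usual hyperpriors. Finally, the results are asymptotic in $\log n$ and do not say at what sample size the effect appears.

\appendix

\section{Proofs of the main results}

\subsection{Conventions}
We use the entire version of the process,
\[
W_i(z)=e^{-\sum_jz_j^2}\sum_\alpha \zeta_{i,\alpha}\frac{(\sqrt2z)^\alpha}{\sqrt{\alpha!}},
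\]
with IID standard normal $\zeta_{i,\alpha}$. Its law is invariant under real translations, and its supremum over a compact set has a Gaussian tail by Fernique's theorem. The symbol $G$ denotes an independent $N(0,I_p)$ vector. Inequalities hold for all large $n$, with constants that do not depend on $(a,\sigma)$. When we apply Proposition \ref{prop:upper}, we take $\Lambda$ larger than all exponents under comparison.

\subsection{Proof of Proposition \ref{prop:fold}}\label{pf:fold}
Let $r=d-k$. By Bertrand's postulate there are distinct primes $\rho_{il}\in[J^{1/k},CJ^{1/k}]$ for $i\le k$ and $l\le r$. Put $\rho_i=\prod_l\rho_{il}$ and define $B$ by
\[
(B^{\top}j)_i=\sum_{l=1}^r\frac{\rho_i}{\rho_{il}}\,j_l+\rho_i\,j_{r+i},\qquad i=1,\dots,k .
\]
Its entries are at most $CJ^{r/k}$. Suppose that $j\in\mathbb Z^d$ and $B^\top j=0$. Reduction modulo $\rho_{il}$ shows that $j_l$ is divisible by $\prod_i\rho_{il}\ge J$ for each $l\le r$. If all these $j_l$ vanish, then $j=0$. Hence every non-zero solution has $|j|_\infty\ge J$.

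The function $\varphi_y(x)=\phi_{\sigma_0}(y-\mu_0(x))$ is periodic and entire. It is bounded on $\{|\operatorname{Im}x|_\infty\le1\}$, uniformly in $y\in\R^p$. Its Fourier coefficients therefore satisfy $|\hat\varphi_y(j)|\le Ce^{-2\pi|j|_1}$. Since
\[
f_0(y)=\hat\varphi_y(0),\qquad f_{h,\sigma_0}(y)=\sum_{j:\,B^\top j=0}\hat\varphi_y(j),
\]
the result follows by summing over $|j|_\infty\ge J$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{pf:lower}
If $k<d$, take $B$ from Proposition \ref{prop:fold} with $J=L$. If $k\ge d$, let $B$ select the first $d$ coordinates. In both cases $h(\eta)=\mu_0(B\eta_{1:k})$ satisfies $\|f_{h,\sigma_0}-f_0\|_\infty\le n^{-4}$.

With probability tending to one, $\max_i|\epsilon_i|^2\le3\sigma_0^2L$. Since $\mu_0$ is bounded, this implies
\begin{equation}\label{eq:data}
\min_if_0(Y_i)\ge n^{-2},\qquad\max_i|Y_i|\le n .
\end{equation}
If $\|\mu-h\|_2\le2n^{-4}$ and $|\sigma-\sigma_0|\le n^{-4}$, then $\|f_{\mu,\sigma}-f_0\|_\infty\le Cn^{-4}\le n^{-3}$. On the event \eqref{eq:data}, the likelihood ratio is then at least $(1-1/n)^n\ge1/4$. It suffices to show that
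\begin{equation}\label{eq:mass}
\bbP(\|W^a-h\|_2\le2n^{-4})\ge\exp(-CL^{\beta_k}).
\end{equation}

\emph{The centered ball.} Let $V$ be the space of polynomials in $\eta_1,\dots,\eta_k$ of degree less than $r=\lceil C_2(L+b\sqrt L)\rceil$ in each variable. The spectral measure of $W_1$ is $N(0,2I_q)$. Thus the expected squared $L_2$ distance from $W_1^a$ to $V$ is the average, over $\omega\sim N(0,2I_q)$, of the squared distance from $e^{i\omega\cdot a\eta}$ to the complex span of $V$.

The frequencies with $|\omega|_\infty>7\sqrt L$ have probability at most $n^{-10}$. For the others, the Taylor remainder of $e^{i\omega_ja_j\eta_j}$ is at most $(14eb\sqrt L/r)^r\le n^{-6}$ when $j\le k$ and $C_2$ is large. The factors with $j>k$ are within $7\sqrt Ln^{-6}$ of $1$. The expected squared distance is therefore at most $Cn^{-10}$.

It follows that the eigenvalues of the covariance operator of $W^a$, after the first $N=pr^k$, sum to at most $n^{-9}$. All eigenvalues are at most $1$. Require the first $N$ standardized Karhunen--Lo\`eve coefficients to lie in $[-n^{-5},n^{-5}]$, and apply Markov's inequality to the independent remainder. This gives
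\[
\bbP(\|W^a\|_2\le n^{-4})\ge\tfrac12(cn^{-5})^N\ge\exp(-CL^{\beta_k}).
\]

\emph{The shift.} An entire function $F$ that is real on $\R^q$ belongs to the RKHS of $W_1$, with
\[
\|F\|_{\mathbb H}^2=(2/\pi)^q\iint|F(x+iy)|^2e^{-4|y|^2}\,dx\,dy,
\]
whenever the integral is finite \citep{steinwart}. Let $T=\sqrt{5L}$ and define
\[
\chi(z)=\prod_{j\le k}\frac1{\sqrt\pi}\int_{-T}^{a_j+T}e^{-(z_j-s)^2}ds\ \prod_{j>k}e^{-z_j^2},
\qquad F(z)=\chi(z)\,\mu_0\big\{B(z_j/a_j)_{j\le k}\big\}.
\]
On $\prod_j[0,a_j]$ we have $|\chi-1|\le Cn^{-5}$, so $\|F(a\,\cdot)-h\|_2\le n^{-4}$.

Next, $|\chi(x+iy)|\le e^{|y|^2}\chi(x)$. If $C_1$ is large, \textbf{F1} bounds the second factor of $F$ by $C(1+|x|)e^{|y|^2/2}$. Under \textbf{F3} the factor $1+|x|$ can be omitted. Hence $\|F\|_{\mathbb H}^2$, summed over the $p$ coordinates, is at most $C(b+\sqrt L)^k$ if $k<d$ and at most $CL^{k/2+1}$ if $k\ge d$. Both are $O(L^{\beta_k})$. The Cameron--Martin formula and symmetry give
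\[
\bbP(\|W^a-F(a\,\cdot)\|_2\le n^{-4})\ge e^{-\|F\|^2_{\mathbb H}/2}\,\bbP(\|W^a\|_2\le n^{-4}),
\]
which proves \eqref{eq:mass}. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}
Put $m=\lfloor L/(\log L)^2\rfloor$ and $m_1=\lfloor L/(\log L)^4\rfloor$. Then $L^{Cm}=n^{o(1)}$ and $L^{Cm_1}=e^{o(m)}$ for every $C$. Define
\[
\delta=\sqrt{(\sigma_0^2-\sigma^2)_+},\qquad \delta'=\sqrt{(\sigma^2-\sigma_0^2)_+},\qquad
\ell=\min\big[m,\max\{1,\log(1/\delta)\}\big],
\]
and define $u$ by $\ell=L^{1-u}$. When $\sigma\ge\sigma_0$ we have $\ell=m$, so $u_n(\sigma_0)\to0$. Finally, let $\kappa_j=1+\log_+(1/a_j)$.

\medskip
\emph{Step 1: reduction to a prior probability.}
There is $\xi\in\R^p$ at which the characteristic function of $\nu_0$ satisfies $\hat\nu_0(2\xi)\ne\hat\nu_0(\xi)^4$. Otherwise $|\hat\nu_0(\xi)|^2=|\hat\nu_0(2^{-j}\xi)|^{2\cdot4^j}$ for all $\xi$ and $j$. Letting $j\to\infty$ would show that the difference of two independent draws from $\nu_0$ is Gaussian, although it is bounded and not constant.

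Let $\m T$ consist of the real and imaginary parts of $e^{i\xi\cdot y}$ and $e^{2i\xi\cdot y}$, and of the functions $y^\alpha I_{\{|y|\le2L^\Lambda\}}$ with $|\alpha|\le m$. There are at most $L^C$ of these functions, each bounded by $n^{o(1)}$. Let $\m E_n$ be the event that all their sample means are within $n^{-1/3}$ of their means under $f_0$. Hoeffding's inequality gives $\bbP_0(\m E_n)\to1$.

Fix $(a,\sigma)$ and write $\mu=W^a$. Say that $W$ \emph{matches} if $|\int\varphi\,(f_{\mu,\sigma}-f_0)|\le2n^{-1/3}$ for every $\varphi\in\m T$. If $W$ does not match, Hoeffding's inequality shows that $\m E_n$ has probability at most $\exp(-n^{1/4})$ under $f_{\mu,\sigma}$. By Fubini's theorem,
\begin{equation}\label{eq:test}
\E_0[Z_n(a,\sigma)I_{\m E_n}]\le\exp(-n^{1/4})+\bbP(W\text{ matches}).
\end{equation}

A matching $W$ satisfies
\[
e^{-2\sigma^2|\xi|^2}\,|\hat\nu_\mu(2\xi)-\hat\nu_\mu(\xi)^4|=|\hat f_{\mu,\sigma}(2\xi)-\hat f_{\mu,\sigma}(\xi)^4|\ge c .
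\]
Hence $\sigma\le C$. Also, $\E\hat\nu_\mu(s)=e^{-|s|^2/2}$, so $\hat\nu_\mu(s)$ differs from its expectation by at least $c/5$ for $s=\xi$ or $s=2\xi$. The map $\mu\mapsto\hat\nu_\mu(s)$ is $|s|$-Lipschitz on $L_2$. By Schur's test, the covariance operator of $W^a$ has norm at most $\prod_j\min(1,\sqrt\pi/a_j)$. Gaussian concentration yields
\begin{equation}\label{eq:conc}
\bbP(W\text{ matches})\le C\exp\Big\{-c\prod_j(a_j\vee1)\Big\}.
\end{equation}

Let $\m S$ be the event that $|W(z)|\le L^\Lambda$ whenever $|\operatorname{Re}z|_\infty\le2L^{2\Lambda}$ and $|\operatorname{Im}z|_\infty\le3$. This region is covered by $L^C$ real translates of a compact set, so $\bbP(\m S^c)\le\exp(-cL^{2\Lambda})$. Define
\[
\m G_n=\Big\{(a,\sigma):\ \max_ja_j\le L^{2\Lambda},\ \ \bbP(\m S,\ W\text{ matches})>0\Big\}.
\]
Using \eqref{eq:conc} when $\max_ja_j>L^{2\Lambda}$, we obtain from \eqref{eq:test} that
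\begin{equation}\label{eq:reduced}
\E_0[Z_n(a,\sigma)I_{\m E_n}]\le e^{-L^\Lambda}+I_{\m G_n}(a,\sigma)\,\bbP(\m S,\ W\text{ matches}).
\end{equation}
In Steps 2--4 we fix $(a,\sigma)\in\m G_n$ and a matching $W$ in $\m S$. Let $X\sim\nu_\mu$, $X_0\sim\nu_0$ and $\tilde X=X+\delta'G$.

\medskip
\emph{Step 2: the mixing measures have nearly the same moments.}
Since $|X|\le L^\Lambda$ and $\sigma\le C$, removing the truncation in $\m T$ changes each moment by at most $1/n$. Let $s=\sigma\wedge\sigma_0$. For a polynomial $P$ of degree at most $m$, the real polynomial $\tilde P(y)=\E P(y+isG)$ satisfies $\E\tilde P(x+sG)=P(x)$ and $\|\tilde P\|\le n^{o(1)}\|P\|$. Comparing the means of $\tilde P$ under $f_{\mu,\sigma}$ and $f_0$ gives
\begin{equation}\label{eq:moments}
|\E P(\tilde X)-\E P(X_0+\delta G)|\le n^{-1/4}\|P\|,\qquad\deg P\le m .
\end{equation}

\medskip
\emph{Step 3: the transfer function stays near the true surface.}
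Take $\m M$, $x_0$ and $g$ from Lemma \ref{lem:regular}. We claim that there are constants $c_0\in(0,1)$ and $\ell_0>1$ such that, if $\ell\ge\ell_0$,
\begin{equation}\label{eq:tube}
\delta'\le e^{-c_0\ell},\qquad
\lambda\big\{\eta:|\mu_p(\eta)-g(\mu_{1:d}(\eta))|\le e^{-c_0\ell}\big\}\ge c_0 .
\end{equation}
For $\ell>1$, both $\delta$ and $n^{-1/4}$ are at most $e^{-\ell}$, and $\delta\sqrt\ell\le1$. The mean value theorem and \eqref{eq:moments} then give
\begin{equation}\label{eq:moments2}
|\E P(\tilde X)-\E P(X_0)|\le C^{\deg P}e^{-\ell}\|P\|,\qquad\deg P\le\ell .
\end{equation}

Let $g_s$ be the Taylor polynomial of $g$ at $(x_0)_{1:d}$ of degree $s\ge1$, so that $\|g_s\|\le C^s$. Choose a small ball $U$ centered at $x_0$ such that $x_p=g(x_{1:d})$ on $\m M\cap U$ and $|(g-g_s)(x_{1:d})|\le C2^{-s}$ on $U$. Let $w(x)=1-|x-x_0|^2/R^2$, with $R$ so large that $w>0$ on $\m M\cup U$. On $\m M\setminus U$ the function $w$ is bounded away from $1$. Hence, for a large fixed integer $J$, the polynomials
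\[
Q_s(x)=\{x_p-g_s(x_{1:d})\}\,w(x)^{Js}
\]
satisfy $|Q_s|\le C2^{-s}$ on all of $\m M$. They have degree at most $Cs$ and norm at most $C^s$. Take $s=\lfloor c\ell\rfloor$ with $c$ small. Then \eqref{eq:moments2} gives $\E Q_s(\tilde X)^2\le C4^{-s}$. Let $U_1\subset U$ be a concentric ball, of radius $r_1$, on which $w^{2J}\ge1/2$. We obtain
\begin{equation}\label{eq:local}
\E\big[\{\tilde X_p-g(\tilde X_{1:d})\}^2I_{U_1}(\tilde X)\big]\le C2^{-s}.
\end{equation}

The polynomial $P_0=(1-|x-x_0|^2/r_1^2)\,w^{2J'}$ is at most $I_{U_1}$ everywhere. Since $x_0$ lies in the support of $\nu_0$, we have $\E P_0(X_0)>0$ for a large fixed integer $J'$. So \eqref{eq:moments2} shows that $\bbP(\tilde X\in U_1)\ge c$ when $\ell_0$ is large. Together with \eqref{eq:local} and Markov's inequality, this gives
\[
\bbP\{|\tilde X_p-g(\tilde X_{1:d})|\le2^{-s/4}\}\ge c/2 .
\]
Conditioning on everything except $G_p$ bounds this probability by $2^{-s/4}/\delta'$. Thus $\delta'\le C2^{-s/4}$. Since $g$ is Lipschitz and $X=\tilde X-\delta'G$, it follows that $\bbP\{|X_p-g(X_{1:d})|\le C2^{-s/4}\}\ge c/4$. This proves \eqref{eq:tube}.

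\medskip
\emph{Step 4: a rank inequality.}
Put $R_j=\lceil a_j\rceil\lceil2L/\kappa_j\rceil$. We show, for every value of $\ell$, that
\begin{equation}\label{eq:rank}
\prod_{j=1}^qR_j\ge m_1^d(m_1/\ell)^{p-d}=L^{d+u(p-d)-o(1)}.
\end{equation}
Let $m_2=\lfloor m_1/\ell\rfloor$. Let $\m P$ be the space of polynomials of degree at most $m_1$ in each of $x_1,\dots,x_d$, and at most $m_2$ in each remaining variable. Its dimension is at least the right side of \eqref{eq:rank}.

Take $P\in\m P$ with $\|P\|=1$, and write $P(x)=\sum_\alpha P_\alpha(x_{1:d})\,x_{d+1:p}^\alpha$. Some $\alpha$ has $\|P_\alpha\|\ge L^{-p}$. If $m_2\ge1$, then $\ell<m$ and $e^{-\ell}\le\delta\le\sigma_0$. Given $X_0$ and $G_{1:d}$, the law of the last $p-d$ coordinates of $X_0+\delta G$ then dominates a constant multiple of the uniform law on a cube of side $\delta\wedge1$. As $\ell m_2\le m_1$, Lemma \ref{lem:poly} gives
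\[
\E P(X_0+\delta G)^2\ge e^{-Cm_1}\,\E P_\alpha\{(X_0+\delta G)_{1:d}\}^2 .
\]
This inequality is trivial if $m_2=0$. Now condition on $G$, with $|G|\le1$. By Lemma \ref{lem:regular}, the law of $(X_0+\delta G)_{1:d}$ dominates a constant multiple of the uniform law on a cube of fixed side. A second application of Lemma \ref{lem:poly} gives $\E P(X_0+\delta G)^2\ge e^{-Cm_1}$.

If $\delta'>0$, then $\ell=m$, and \eqref{eq:tube} gives
\[
|\E P(\tilde X)^2-\E P(X)^2|\le\delta'L^{Cm_1}\le e^{-cm}.
\]
Applying \eqref{eq:moments} to $P^2$, we conclude in all cases that
\begin{equation}\label{eq:notsmall}
\E P(X)^2\ge\tfrac12e^{-Cm_1}=n^{-o(1)}\qquad\text{for all }P\in\m P\text{ with }\|P\|=1 .
\end{equation}

Divide $\prod_j[0,a_j]$ into $\prod_j\lceil a_j\rceil$ equal cells. Their sides are at most $a_j\wedge1=e^{1-\kappa_j}$. Expand $P\circ W$ in a Taylor series at one corner of each cell. On $\m S$ we have $|P\circ W|\le L^{\Lambda pm_1}\le n$ on the polydisc of radius $e$ about that corner. By Cauchy's estimate, the term with multi-index $\alpha$ is at most $n\prod_je^{-\kappa_j\alpha_j}$ on the cell. The terms with $\alpha_j\ge\lceil2L/\kappa_j\rceil$ for some $j$ therefore sum to at most $C/n$.

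The remaining Taylor coefficients, over all cells, are $\prod_jR_j$ real linear functionals of $P$. If $\dim\m P>\prod_jR_j$, they all vanish for some $P$ with $\|P\|=1$. Then $\|P\circ\mu\|_\infty\le C/n$, contradicting \eqref{eq:notsmall}. This proves \eqref{eq:rank}. Since $R_j\le C(a_j\vee1)L$, it also proves \eqref{eq:scale}.

We record one more consequence of matching. By \eqref{eq:moments} and $\delta'=o(1)$, the first coordinate of $X$ has variance at least $c$. On $\m S$, Cauchy's estimate bounds the oscillation of $\mu$ by $CL^\Lambda\max_ja_j$. Hence
\begin{equation}\label{eq:amin}
\max_ja_j\ge cL^{-\Lambda}\qquad\text{on }\m G_n .
\end{equation}

\medskip
\emph{Step 5: the prior probability of matching.}
Let $N_j$ be as in Lemma \ref{lem:tube}, and enlarge $\ell_0$ so that the lemma applies. If $\ell\ge\ell_0$, condition on $W_1,\dots,W_{p-1}$ and apply the lemma to the second part of \eqref{eq:tube}. This is possible because $d<p$. We get
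\begin{equation}\label{eq:cost}
\bbP(\m S,\ W\text{ matches})\le C\exp\Big(-c\,\ell\prod_jN_j\Big).
\end{equation}
If $\ell<\ell_0$, then $N_j\le C(a_j\vee1)$, and \eqref{eq:cost} follows from \eqref{eq:conc}.

Call $j$ \emph{active} if $a_j\ge t$. For the last assertion of the proposition, call all $q$ coordinates active instead. In either case there are $k$ active coordinates, and they have $\kappa_j\le C\log L$; in the second case this uses \eqref{eq:amin}. The definitions of $N_j$ and $R_j$ give
\[
N_j\ge L^{-o(1)}\max\{\ell,\ R_j\sqrt\ell/L\}\quad(j\text{ active}),\qquad
N_j\ge\max\{1,\ L^{-o(1)}R_j\ell/L\}\quad(j\text{ not active}).
\]
The first entries give $\ell\prod_jN_j\ge L^{(k+1)(1-u)-o(1)}$. The second entries and \eqref{eq:rank} give
\[
\ell\prod_jN_j\ge L^{(1-u)+d+u(p-d)-k(1+u)/2-(q-k)u-o(1)} .
\]
These are the two exponents in $e_k(u)$. Substituting into \eqref{eq:cost} and \eqref{eq:reduced} proves \eqref{eq:upper}. \qed

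\subsection{Proof of Theorem \ref{thm:evidence}}\label{pf:evidence}
Take $q=k$. By Proposition \ref{prop:lower}, with probability tending to one,
\[
Z_{n,k}\ge\Pi(b\le A\le2b\mid k)\,\Pi(|\sigma-\sigma_0|\le n^{-4})\,\exp(-CL^{\beta_k}).
\]
The first factor is a positive constant if $k\ge d$, and equals $\exp\{-L^{\tau_k(d-k)/k+o(1)}\}$ if $k<d$. The second is at least $cn^{-4}$. Therefore
\begin{equation}\label{eq:denominator}
Z_{n,k}\ge\exp\{-L^{\gamma_k+o(1)}\}.
\end{equation}
This bound holds in both cases of \textbf{P2}, and it uses \textbf{F3} only if $k<d$.

Under \textbf{P2}(a) we have $u\to0$, so $e_k(u)\to\beta_k$. Integrating \eqref{eq:upper} and using \eqref{eq:scale},
\[
\E_0[Z_{n,k}I_{\m E_n}]\le e^{-L^\Lambda}+C\,\Pi\{A\vee1\ge L^{(d-k)/k-o(1)}\mid k\}\exp\{-L^{\beta_k-o(1)}\}
\le\exp\{-L^{\gamma_k-o(1)}\}.
\]
Markov's inequality completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:law} and Corollary \ref{cor:generic}}\label{pf:law}
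We first show that there is $c>0$ such that, for $0\le k\le q\le K$, all large $n$, and all $\sigma$ allowed by \textbf{P2},
\begin{equation}\label{eq:gap}
e_k(u)\ge\beta_*+3c\qquad\text{if }k\notin\m K_d .
\end{equation}
In case (a) this holds because $e_k(u)\to\beta_k>\beta_*$.

In case (b) we have $p-d-q-1+k/2\ge3k/2+1$. If $k\le2d/3$, then $e_k(u)\ge d+1-k/2=\beta_k>\beta_*$. Suppose that $k>2d/3$, and put $\theta=(3k+2)/(5k+4)>1/2$. Average the two entries of $e_k(u)$ with weights $\theta$ and $1-\theta$. The coefficient of $u$ is then non-negative. Since $k+1>d+1-k/2$,
\[
e_k(u)\ge\theta(k+1)+(1-\theta)(d+1-k/2)>1+d/2+k/4 .
\]
For $d=3j$, $3j+1$ and $3j+2$, the value of $\beta_*$ is $2j+1$, $2j+2$ and $2j+5/2$ respectively. An integer $k>2d/3$ outside $\m K_d$ is at least $2j+1$, $2j+2$ and $2j+2$ respectively. In each case $1+d/2+k/4\ge\beta_*$, which proves \eqref{eq:gap}.

Integrate \eqref{eq:upper} with $q=k$, and apply \eqref{eq:gap} and Markov's inequality. With probability tending to one, $Z_{n,k}\le\exp(-L^{\beta_*+2c})$ for all $k\notin\m K_d$. For $k\in\m K_d$, the condition $\tau_k\le k$ gives $\gamma_k=\beta_*$, so \eqref{eq:denominator} gives $Z_{n,k}\ge\exp(-L^{\beta_*+o(1)})$. The theorem follows from Bayes' formula.

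For the corollary, trigonometric polynomials satisfying \textbf{F2} are dense in $C^r(\R^d/\mathbb Z^d;\R^p)$. Indeed, adding a suitable small multiple of $(\sin2\pi\eta_1,\dots,\sin2\pi\eta_d,0,\dots,0)$ makes the rank equal to $d$ near the origin. The function $\psi_n(\mu_0)=\E_0\Pi(k\in\m K_d\mid Y^{(n)})$ is continuous, because $\mu_0\mapsto f_{\mu_0,\sigma_0}$ is continuous in total variation. Hence
\[
\bigcap_{j\ge1}\bigcup_{n\ge j}\{\psi_n>1-1/j\}
\]
is a $G_\delta$ set. By the theorem it contains a dense set. \qed

\subsection{Proof of Theorem \ref{thm:repair}}\label{pf:repair}
(i) By \eqref{eq:denominator}, $Z_{n,d}\ge\exp(-L^{d+1+o(1)})$ with probability tending to one. It suffices to show that $\E_0[Z_{n,k}I_{\m E_n}]\le\exp(-L^{d+1+c})$ for each $k\ne d$.

If $k<d$, then \eqref{eq:scale} shows that $\m G_n$ has prior probability at most $\exp\{-L^{\tau_k(d-k)/k-o(1)}\}$. This is enough, since $\tau_k(d-k)/k>(k+2)(d-k)\ge d+1$.

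Let $k>d$. In case (a), $e_k(u)\to k+1>d+1$. In case (b), $p-d\ge2(k+1)$, so $d-k+u(p-d)\ge1$ at $u=(k-d)/(k+1)$. We can therefore choose $u_0<(k-d)/(k+1)$ with
\[
d-k+u_0(p-d)\ge(k+1)/(k+2).
\]
If $u\le u_0$, then $e_k(u)\ge(k+1)(1-u_0)>d+1$. By \eqref{eq:scale} and $\tau_k>k(k+2)$, the part of $\m G_n$ with $u>u_0$ has prior probability at most $\exp(-L^{k+1})$. Integrating \eqref{eq:upper} gives the required bound.

(ii) With $d=j+1$ we have $\gamma_j=\max\{j+1,\ j/2+2,\ \tau_j/j\}<j+2=\gamma_d$. Theorem \ref{thm:evidence} gives $Z_{n,d}/Z_{n,j}\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:ard}}\label{pf:ard}
Take $q=K$. By \eqref{eq:upper} and \eqref{eq:gap}, uniformly over the admissible $\sigma$,
\begin{equation}\label{eq:ardupper}
\E_0[Z_n(a,\sigma)I_{\m E_n}]\le\exp(-L^{\beta_*+2c})\qquad\text{if }k_t(a)\notin\m K_d .
\end{equation}

(i) Fix $k\in\m K_d$. Under \textbf{P2} and \textbf{P3}, the set of $(a,\sigma)$ in Proposition \ref{prop:lower} has prior probability at least $n^{-C}\exp\{-L^{(d-k)/k+o(1)}\}\ge\exp(-L^{\beta_*})$. The denominator of the posterior is therefore at least $\exp(-CL^{\beta_*})$ with probability tending to one. The numerator is bounded by integrating \eqref{eq:ardupper} and applying Markov's inequality.

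(ii) By Proposition \ref{prop:lower}, the maximum of $Z_n$ is at least $\exp(-CL^{\beta_*})$ with probability tending to one. Work on the event \eqref{eq:data}. Let $\m S'$ be the event that $|W|+|\nabla W|\le n$ on $[0,n]^K$, whose complement has probability at most $e^{-cn^2}$. For $\sigma\ge1/n$ the likelihood ratio is at most $n^{(p+2)n}$, so this complement contributes at most $e^{-n}$ to $Z_n(a,\sigma)$.

On $\m S'$, each $\log\phi_\sigma(Y_i-W(a\eta))$ is $n^C$-Lipschitz in $(a,\sigma)$, uniformly in $\eta$. The same is then true of the log-likelihood. Hence there is a deterministic set of at most $n^C$ points $(a',\sigma')$, with positive coordinates and $k_t(a')\notin\m K_d$, such that
\[
\sup_{(a,\sigma):\,k_t(a)\notin\m K_d}Z_n(a,\sigma)\le e^{-n}+e\sum_{(a',\sigma')}Z_n(a',\sigma').
\]
By \eqref{eq:ardupper}, the right side is at most $\exp(-L^{\beta_*+c})$ with probability tending to one. This is smaller than the maximum, so $k_t(\hat a)\in\m K_d$. \qed

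\section{Auxiliary results}

The first lemma finds a point near which the true support consists of a single analytic sheet.

\begin{lem}\label{lem:regular}
Assume \textbf{F1} and \textbf{F2}, and let $\m M=\mu_0([0,1]^d)$, the support of $\nu_0$. After a permutation of the coordinates of $\R^p$, there are $x_0\in\m M$ and a Lipschitz function $g:\R^d\to\R$, analytic near $(x_0)_{1:d}$, such that $x_p=g(x_{1:d})$ for all $x\in\m M$ near $x_0$. The marginal of $\nu_0$ on the first $d$ coordinates dominates a positive multiple of Lebesgue measure on some cube.
\end{lem}
\begin{proof}
Let $S$ be the union of the boundary of $[0,1]^d$ and the points of the cube where the Jacobian has rank less than $d$. The set $\mu_0(S)$ is compact, and by the area formula it has zero $d$-dimensional Hausdorff measure. By \textbf{F2}, $\m M$ has positive measure. The preimage of any point of $\m M\setminus\mu_0(S)$ is compact and discrete, hence finite. Choose such a point $x_0$ with the fewest preimages.

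Surround these preimages by disjoint open sets $U_1,\dots,U_s$ on each of which $\mu_0$ is injective. After permuting coordinates and shrinking $U_1$, the first $d$ coordinates of $\mu_0$ form an analytic diffeomorphism on $U_1$. This proves the last assertion, and shows that $\mu_0(U_1)$ is an analytic graph.

By compactness, every $x\in\m M$ near $x_0$ lies outside $\mu_0(S)$ and has all its preimages in $\bigcup_iU_i$. By minimality it has one in each $U_i$, so $x\in\mu_0(U_1)$. Take for $g$ the last coordinate of the graph, restricted to a small ball and extended to a Lipschitz function.
\end{proof}

\begin{lem}\label{lem:poly}
For each $R$ there is $c>0$ with the following property. If $P$ has degree at most $s$ in each of $r$ variables, and $H\subset[-R,R]^r$ is a cube of side $\rho\le1$, then
\[
\rho^{-r}\int_HP^2\ge(c\rho)^{2rs}\|P\|^2 .
\]
\end{lem}
\begin{proof}
The Legendre polynomial of degree $i$, orthonormal for the uniform law on a side of $H$, has coefficient norm at most $(C/\rho)^i$. Expand $P$ in tensor products of these polynomials. By the Cauchy--Schwarz inequality, $\|P\|^2\le(s+1)^r(C/\rho)^{2rs}\rho^{-r}\int_HP^2$. Finally, $s+1\le2^s$.
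\end{proof}

The last lemma bounds the probability that a rescaled GP stays close to a given function on a fixed fraction of its domain.

\begin{lem}\label{lem:tube}
For $c_0\in(0,1)$ and $q\ge1$ there are $\varepsilon,c,\ell_0>0$ with the following property. Let $\ell_0\le\ell\le L$ and $a\in(0,\infty)^q$, and put
\[
N_j=\Big\lceil\varepsilon\max\Big\{a_j\sqrt\ell,\ \frac{\ell}{\kappa_j\log L}\Big\}\Big\rceil,\qquad\kappa_j=1+\log_+(1/a_j).
\]
Then, for every measurable $\varphi:[0,1]^q\to\R$,
\[
\bbP\big[\lambda\{\eta:|W_p(a\eta)-\varphi(\eta)|\le e^{-c_0\ell}\}\ge c_0\big]\le\exp\Big(-c\,\ell\prod_jN_j\Big).
\]
\end{lem}
\begin{proof}
Consider first $N$ points on a line with spacing $h$. Their covariance matrix has entries $e^{-h^2i^2}e^{-h^2j^2}(e^{2h^2i})^j$ for $0\le i,j<N$. By Vandermonde's formula, its determinant is $\prod_{i<j}(1-e^{-2h^2(j-i)})$. The variance of each value given its predecessors is a ratio of successive determinants, so it is at least
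\[
v(N,h)=\prod_{s=1}^{N-1}(1-e^{-2sh^2}).
\]
Comparison with an integral, and the inequality $1-e^{-x}\ge x/(1+x)$, give
\begin{equation}\label{eq:innovation}
-\log v(N,h)\le\min\{h^{-2},\ (N-1)\log(1+h^{-2})\}.
\end{equation}

Let $v_j=v(N_j,a_j/N_j)$. If $N_j=1$, then $v_j=1$. Otherwise $N_j\le2\varepsilon a_j\sqrt\ell$ or $N_j\le2\varepsilon\ell/(\kappa_j\log L)$. In the first case use the first bound in \eqref{eq:innovation}. In the second case use the second bound, with $\log(1+N_j^2/a_j^2)\le C\kappa_j\log L$. Either way $-\log v_j\le C\varepsilon\ell$. Choose $\varepsilon$ so small that $\prod_jv_j\ge e^{-c_0\ell}$.

Now take a product grid in $[0,1]^q$ with spacings $1/N_j$ and $N=\prod_jN_j$ points. The covariance matrix of $W_p(a\,\cdot)$ on the grid is a Kronecker product, and so is its Cholesky factor. In lexicographic order, each value therefore has conditional variance at least $\prod_jv_j$. Call $\eta$ \emph{close} if $|W_p(a\eta)-\varphi(\eta)|\le e^{-c_0\ell}$. Given the preceding values, a grid point is close with probability at most $e^{-c_0\ell/2}$. A union bound over subsets shows that the probability of at least $c_0N/2$ close grid points is at most $2^Ne^{-c_0^2\ell N/4}$.

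Finally, choose the first grid point uniformly in $\prod_j[0,1/N_j]$, independently of $W_p$. If the close points have measure at least $c_0$, the expected fraction of close grid points is at least $c_0$. That fraction is then at least $c_0/2$ with probability at least $c_0/2$. The probability in the lemma is thus at most $(2/c_0)2^Ne^{-c_0^2\ell N/4}$, which gives the result when $\ell_0$ is large.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aurzada et al.(2009)]{aurzada} Aurzada, F., Ibragimov, I. A., Lifshits, M. A. and van Zanten, J. H. (2009). Small deviations of smooth stationary Gaussian processes. \emph{Theory Probab. Appl.} 53.
\bibitem[Bailey and Telgarsky(2018)]{bailey} Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. \emph{NeurIPS}.
\bibitem[Bos et al.(2017)]{bos} Bos, L., De Marchi, S. and Vianello, M. (2017). Trivariate polynomial approximation on Lissajous curves. \emph{IMA J. Numer. Anal.} 37.
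\bibitem[Castillo(2008)]{castillo} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2.
\bibitem[Drton et al.(2026)]{drton} Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.
\bibitem[Freedman(1965)]{freedman} Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Ann. Math. Statist.} 36.
\bibitem[Ghosal and van der Vaart(2001)]{ghosal} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.
\bibitem[Jiang and Tokdar(2021)]{jiang} Jiang, S. and Tokdar, S. T. (2021). Variable selection consistency of Gaussian process regression. \emph{Ann. Statist.} 49.
\bibitem[K\"uhn(2011)]{kuhn} K\"uhn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity} 27.
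\bibitem[Kundu and Dunson(2014)]{kundu} Kundu, S. and Dunson, D. B. (2014). Latent factor models for density estimation. \emph{Biometrika} 101.
\bibitem[Kwon and Chae(2024)]{kwon} Kwon, H. K. and Chae, M. (2024). Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. \emph{AISTATS}. arXiv:2305.06755.
\bibitem[Lawrence(2005)]{lawrence} Lawrence, N. D. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. \emph{J. Mach. Learn. Res.} 6.
\bibitem[Miller and Harrison(2014)]{miller} Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15.
\bibitem[Pati et al.(2011)]{pati} Pati, D., Bhattacharya, A. and Dunson, D. B. (2011). Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.
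\bibitem[Pauwels et al.(2021)]{pauwels} Pauwels, E., Putinar, M. and Lasserre, J.-B. (2021). Data analysis from empirical moments and the Christoffel function. \emph{Found. Comput. Math.} 21.
\bibitem[Plummer et al.(2020)]{plummer} Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2020). Statistical guarantees for transformation based models with applications to implicit variational inference. arXiv:2010.14056.
\bibitem[Schmidt(1991)]{schmidt} Schmidt, W. M. (1991). \emph{Diophantine Approximations and Diophantine Equations}. Lecture Notes in Mathematics 1467, Springer.
\bibitem[Steinwart et al.(2006)]{steinwart} Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory} 52.
\bibitem[Titsias and Lawrence(2010)]{titsias} Titsias, M. K. and Lawrence, N. D. (2010). Bayesian Gaussian process latent variable model. \emph{AISTATS}.
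\bibitem[van der Vaart and van Zanten(2009)]{vdv} van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.} 37.
\bibitem[Zhou et al.(2017)]{zhou} Zhou, S., Pati, D., Bhattacharya, A. and Dunson, D. (2017). Adaptive posterior convergence rates in non-linear latent variable models. arXiv:1701.07572.
\end{thebibliography}
\end{document}
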